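# EFFICIENCY LIMITS FOR KERNEL-SMOOTHED KERNEL DISTRIBUTION FUNCTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Further smoothing can raise the kernel efficiency of a kernel distribution function estimator. We study the supremum of this efficiency when the bandwidth ratios are given and the kernels are arbitrary symmetric densities with unit variance. For two smoothing stages it equals one exactly when the ratio of the smaller to the larger bandwidth lies in an explicit Cantor set of measure zero. Over all schemes in which no stage contributes more than half of the variance, it lies between 0.99301 and 0.99306. For $m$ stages with a common kernel and bandwidth it is $\sqrt{3/\pi}\{1+1/(24m)-\log m/(180m^2)+O(m^{-2})\}$, and the logarithmic term disappears if the kernels may differ.

Key words: Cantor set, Gini mean difference, Kernel distribution function estimator, Kernel efficiency.

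## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations with distribution function (df) $F$. Smooth their empirical df with kernel df $K_1$ and bandwidth $c_1h$, smooth the result with $K_2$ and bandwidth $c_2h$, and continue for $m$ stages. The outcome is

$$\widehat F_h(x;K)=\frac1n\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right),$$

where $K$ is the df of

$$S=c_1Z_1+\cdots+c_mZ_m\tag{1}$$

and the $Z_i$ are independent with dfs $K_i$.

Janssen, Swanepoel and Veraverbeke (2020) studied the case $m=2$. They gave a criterion for a small second bandwidth to improve the kernel efficiency (KE). They also raised the KE of the Laplace kernel from 0.919 to 0.9997 by means of a very wide uniform second kernel. For arbitrary kernels the only upper bound we know of is $KE\le1$, with equality for the uniform kernel (Swanepoel, 1988; Jones, 1990). This is the inequality of Plackett (1947) between the Gini mean difference and the standard deviation, and it takes no account of (1).

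Our aim is to find how much efficiency can be reached for given $c_1,\ldots,c_m$. We determine the ratios at which two stages can approach full efficiency, give nearly coinciding upper and lower bounds for two comparable bandwidths, and obtain sharp expansions for many equal bandwidths.

The closest earlier results are the description of the convolution factors of the uniform law by Lewis (1967), on which Theorem 1 rests, and the moment inequalities for unimodal summands of Latała and Oleszkiewicz (1995) and Eskenazis, Nayar and Tkocz (2018); see Remark 1. Sharp *lower* bounds for absolute moments of sums were found by Haagerup (1981), whose Fourier approach we borrow, and by Mattner (2003).

## 2. Preliminaries

We impose the following condition.

(K) Each $K_i$ has a density that is symmetric around 0 and has variance 1.

Fixing the variance loses nothing, since the scale of $K_i$ can be absorbed in $c_i>0$. We call $c_i^2/(c_1^2+\cdots+c_m^2)$ the *share* of stage $i$.

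Let $\sigma^2=\operatorname{Var}S$ and $G(S)=E|S-S'|$, with $S'$ an independent copy of $S$. The kernel efficiency is

$$KE(S)=\frac{\sqrt3}{2}\,\frac{G(S)}{\sigma}.$$

Suppose $F$ has a continuously differentiable density $f$, with $R(f)=\int f^2$ and $D(f)=\int f'^2f$ finite and positive. Formula (8) of Janssen et al. (2020) for the asymptotic mean integrated squared error can then be written as

$$\inf_{h>0}AMISE(\widehat F_h(\cdot;K))=\frac1{6n}-\frac14\left\{\frac{3R(f)^4}{D(f)}\right\}^{1/3}KE(S)^{4/3}n^{-4/3}.$$

An upper bound for KE is thus a lower bound for the minimized AMISE.

We use three standard facts, valid for all laws with mean zero and finite positive variance. First, if $S$ has characteristic function $\Phi$, then

$$G(S)=2\int_{-\infty}^\infty K(1-K)\,dx=\frac2\pi\int_0^\infty\frac{1-|\Phi(t)|^2}{t^2}\,dt.\tag{2}$$

Second, if $T$ is independent of $S$ and has df $K_T$, then

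$$2E|S-T|-G(S)-G(T)=2\int_{-\infty}^\infty(K-K_T)^2dx\ge0.\tag{3}$$

Third, let $U$ be uniform on $[-1,1]$ and realize $S$ as $K^{-1}((U+1)/2)$. Then $G(S)=2E(US)$, so that

$$KE(S)=\operatorname{Corr}(S,U),\qquad E(S/\sigma-\sqrt3\,U)^2=2\{1-KE(S)\}.\tag{4}$$

We consider the following suprema of $KE(S)$ over kernels satisfying (K):

- $e(c)$, for $m=2$ and $(c_1,c_2)=(1,c)$. Clearly $e(c)=e(1/c)$.
- $e_m$, for $c_1=\cdots=c_m=1$.
- $\tilde e_m$, for $c_1=\cdots=c_m=1$ and $K_1=\cdots=K_m$.

Adding a small independent normal variable to each $Z_i$ and restandardizing changes $G(S)$ arbitrarily little. The suprema are therefore unchanged if all symmetric laws with variance 1 are admitted, and we admit them from now on.

Section 3 deals with full efficiency, Section 4 with comparable bandwidths and Section 5 with many stages. The upper bounds in the last two sections use the following lemma, which is proved in the Appendix. It sharpens the inequality $\varphi(t)\ge\cos t$ of Mandelstam and Tamm (1945).

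**Lemma 1.** *Let $Z$ be symmetric with variance 1 and characteristic function $\varphi$, and put $\psi_j=1-(-1)^j\varphi(\pi j)\ge0$. Then, for $0\le t\le\pi/2$,*

$$\varphi(t)\ge\cos t+2t^4\left(1-\frac{t^2}5\right)\sum_{j=1}^\infty\frac{\psi_j}{(\pi j)^4}\ge\cos t.$$

## 3. Full efficiency with two stages

Let $\mathcal C$ consist of 0 and all finite or infinite sums

$$\frac1{b_1^2}-\frac1{(b_1b_2)^2}+\frac1{(b_1b_2b_3)^2}-\cdots,\qquad b_j\in\{2,3,\ldots\}.\tag{5}$$

**Theorem 1.** *Let $0<c\le1$.*

(i) *$e(c)=1$ if and only if $c^2/(1+c^2)\in\mathcal C$.*

(ii) *Under the restriction $K_1=K_2$, the supremum of KE is 1 if and only if $1/c\in\{2,3,\ldots\}$.*

(iii) *$\mathcal C$ is a compact subset of $[0,1/4]$ without isolated points. Its Hausdorff dimension lies between $2/3$ and $7/8$, so it has Lebesgue measure zero.*

*Proof.* Take integers $b_j\ge2$ forming a sequence of length $r$, $1\le r\le\infty$, and put $N_j=b_1\cdots b_j$, $N_0=1$. Let the $W_j$ be independent and uniform on $\{0,1/N_j,\ldots,(b_j-1)/N_j\}$. If $r<\infty$, add an independent $W_{r+1}$ that is uniform on $[0,1/N_r]$. Then $\sum W_j$ is uniform on $[0,1]$.

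The theorem of Lewis (1967), in the form of Gabardo and Lai (2014, Theorem 2.2), is a converse. If two independent nondegenerate variables have a sum that is uniform on $[0,1]$, then, up to order and translation, they are distributed as $\sum_{j\text{ odd}}W_j$ and $\sum_{j\text{ even}}W_j$ for some such sequence.

We have $12\operatorname{Var}W_j=N_{j-1}^{-2}-N_j^{-2}$ for $j\le r$, and $12\operatorname{Var}W_{r+1}=N_r^{-2}$. The share of the even sum is therefore (5), which is at most $1/4$. Centring and scaling gives the "if" part of (i).

Conversely, let $KE(Z_1+cZ_2)\to1$ along a sequence of pairs of laws. By (4), $Z_1+cZ_2$ tends in distribution to the centred uniform law with variance $1+c^2$. By tightness, $Z_1$ and $Z_2$ converge in distribution along a subsequence. Their limits have variances at most 1 by Fatou's lemma, and hence exactly 1, because the limiting sum has variance $1+c^2$. Lewis's theorem now shows that the smaller share belongs to $\mathcal C$.

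In (ii) the two limits have a common real characteristic function $\varphi$, with $\varphi(t)\varphi(ct)=\sin(at)/(at)$ for some $a>0$. The right side changes sign, so $c<1$. The first positive zero of $\varphi$ is then $\pi/a$. Hence $\pi/(ac)$ is a zero of the product, and $1/c$ is an integer. Conversely, if $r=\infty$ and all $b_j=b$, the even sum is distributed as $1/b$ times the odd sum.

For (iii), put $1/\infty=0$. Then (5) is a continuous map from the compact space $\{2,3,\ldots,\infty\}^{\mathbb N}$ onto $\mathcal C$. No point is isolated, since we may truncate an infinite sequence or append a large integer to a finite or empty one.

Let $\tau_b(x)=(1-x)/b^2$. For each $r$, the intervals $\tau_{b_1}\circ\cdots\circ\tau_{b_r}([0,1/4])$ cover all infinite sums (5), and the finite sums are countable. The lengths of these intervals, raised to the power $7/8$, sum to at most $\{\zeta(7/4)-1\}^r$, where $\zeta$ is Riemann's zeta function. As $\zeta(7/4)<1.97$, the dimension is at most $7/8$.

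Finally, $\tau_2,\ldots,\tau_7$ map $(0,1/4)$ onto disjoint subintervals. Their attractor, which lies in $\mathcal C$, therefore has the dimension $s$ given by $\sum_{b=2}^7b^{-2s}=1$ (Hutchinson, 1981). Since $\sum_{b=2}^7b^{-4/3}>1.06$, we get $s>2/3$. ∎

**Example 1.** The largest ratio in (i) is $c=1/\sqrt3$. Here $Z_1=\pm1$ and $Z_2$ is uniform. For $c=1/2$ both stages may use the standardized law of $\sum_j\pm4^{-j}$, with independent random signs. Smoothing these laws slightly gives kernels that satisfy (K), with KE arbitrarily close to 1.

## 4. Comparable bandwidths

By Theorem 1, $e(c)<1$ for $1/\sqrt3<c<\sqrt3$. We now quantify the loss, using an upper bound that holds for any number of stages.

For $\pi\le u\le3\pi/2$, let $T_u$ have density $(1+B\cos x)/(2A)$ on $[-u,u]$, where

$$B=\frac{-2\sin u}{u+\sin u\cos u}\in[0,1),\qquad A=u+B\sin u.$$

The choice of $B$ gives $E\cos T_u=0$. Direct integration and (2) yield

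$$V(u):=\operatorname{Var}T_u=A^{-1}\left[\tfrac13u^3+B\{(u^2-2)\sin u+2u\cos u\}\right],$$

$$G(T_u)=u-A^{-2}\left[\tfrac13u^3+2B(\sin u-u\cos u)+\tfrac12B^2(u-\sin u\cos u)\right].$$

Put $\theta(u)=\pi^2/\{4V(u)\}$. This function is continuous, with $\theta(\pi)=3/4$ and $\theta(3\pi/2)<0.41$.

**Theorem 2.** (i) *Let $\pi<u\le3\pi/2$. For any number of stages satisfying (K), if no share exceeds $\theta(u)$, then*

$$KE(S)\le KE(T_u)<1.$$

(ii) *For $0\le d\le1$ and $c^2=(3+3d+9d^2+d^3)/(9+3d)$,*

$$e(c)\ge\frac{\sqrt3}{2\sqrt{1+c^2}}\left\{d+\frac{12}{(3+d)^2}\right\}.\tag{6}$$

*Proof.* (i) Rescale so that $\operatorname{Var}S=V(u)$. Then every $c_i\le\pi/2$, and Lemma 1 gives

$$E\cos S=\prod_{i=1}^mE\cos(c_iZ_i)\ge0.$$

The function $H(x)=E|x-T_u|$ is even, and $H'$ is absolutely continuous. Its second derivative is $(1+B\cos x)/A$ for $|x|<u$ and 0 for $|x|>u$. Since $1+B\cos x>0$ everywhere,

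$$H(x)\le H(0)+A^{-1}\{x^2/2+B(1-\cos x)\},$$

with equality on $[-u,u]$. Consequently

$$EH(S)\le H(0)+A^{-1}\{V(u)/2+B\}=EH(T_u)=G(T_u).$$

By (3), $G(S)\le2EH(S)-G(T_u)\le G(T_u)$. As $B>0$, the law of $T_u$ is not uniform, and $KE(T_u)<1$ by (4).

(ii) Put $a=1/\{4(3+d)\}$ and $Z_1=\pm1$. Let $cZ_2$ have density $6a$ for $|x|<1-d$ and $4a$ for $1-d<|x|<1+d$. Its variance is the stated $c^2$. The symmetric density of $S$ takes the values $4a$, $3a$ and $2a$ on $(0,d)$, $(d,2-d)$ and $(2-d,2+d)$. By (2),

$$G(S)=2+d-4\int_0^{2+d}\left(K-\tfrac12\right)^2dx=2+d-\frac{6+12d+2d^2}{(3+d)^2}=d+\frac{12}{(3+d)^2}.\qquad∎$$

**Corollary 1.** *Let $e^*$ be the supremum of $KE(S)$ over all $m$, all kernels satisfying (K) and all bandwidths for which no share exceeds $1/2$. Then*

$$0.99301<e(1)\le e^*<0.99306.$$

*Proof.* In (6), $c=1$ corresponds to $d^3+9d^2=6$. Thus $d\cong0.783135$, and the bound is $0.993014$ to six decimals. For $u=4.3236$ we find $B\cong0.395932$, $V(u)\cong4.934536<\pi^2/2$ and $G(T_u)\cong2.547209$. Hence $\theta(u)>1/2$ and $KE(T_u)\cong0.993052$. ∎

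Table 1 evaluates both bounds at other ratios, with $u$ solving $\theta(u)=1/(1+c^2)$.

**Table 1.** Bounds for $e(c)$ from Theorem 2, rounded outwards.

| $c$ | $d$ | $u$ | lower bound | upper bound |
|---|---|---|---|---|
| 0.6 | 0.088 | 3.220 | 0.99989 | 0.99994 |
| 0.7 | 0.316 | 3.555 | 0.99833 | 0.99851 |
| 0.8 | 0.485 | 3.854 | 0.99629 | 0.99638 |
| 0.9 | 0.638 | 4.108 | 0.99440 | 0.99443 |
| 1.0 | 0.783 | 4.324 | 0.99301 | 0.99306 |

In the example of Janssen et al. (2020) the uniform stage has a share of 0.98. The row $c=0.7$ shows that a dominant stage is unavoidable: every scheme with $KE>0.99851$ has a share above $2/3$.

We have not determined whether equality holds in (6) for $1/\sqrt3<c\le1$. The next result, proved in the Appendix, shows that (6) gives the exact leading term of the loss at the end of this interval.

**Theorem 3.** *As $c\downarrow1/\sqrt3$,*

$$1-e(c)=\left\{\tfrac9{32}+o(1)\right\}\left(c-1/\sqrt3\right)^2.$$

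## 5. Many stages

Repeated smoothing with a fixed kernel and bandwidth leads to the normal kernel, whose KE is $\sqrt{3/\pi}$. We now allow the kernels to depend on $m$.

**Theorem 4.** *As $m\to\infty$,*

$$e_m=\sqrt{\frac3\pi}\left\{1+\frac1{24m}+O\left(\frac1{m^2}\right)\right\},\tag{7}$$

$$\tilde e_m=\sqrt{\frac3\pi}\left\{1+\frac1{24m}-\frac{\log m+\gamma}{180m^2}+O\left(\frac{\log^2m}{m^3}\right)\right\},\tag{8}$$

*where $\gamma=\log(2\pi^2)+11/32-2\zeta'(4)/\zeta(4)\cong3.4537$. In particular, $\tilde e_m<e_m$ for all large $m$.*

*Proof.* By (2), $KE(S)=\sqrt{3/\pi}\,(J-L_0-L_1)/\sqrt{\pi m}$, where

$$J=\int_0^{\pi/2}\frac{1-\cos^{2m}t}{t^2}dt+\frac2\pi,\quad L_0=\int_0^{\pi/2}\frac{\Phi^2(t)-\cos^{2m}t}{t^2}dt,\quad L_1=\int_{\pi/2}^\infty\frac{\Phi^2(t)}{t^2}dt.$$

We have $\int_0^\infty(1-e^{-mt^2})t^{-2}dt=\sqrt{\pi m}$ and $\log\cos t=-t^2/2-t^4/12-t^6/45+O(t^8)$. Laplace's method gives

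$$J-\sqrt{\pi m}=\int_0^\infty e^{-mt^2}\left(\frac{mt^2}6+\frac{2mt^4}{45}-\frac{m^2t^6}{72}\right)dt+O(m^{-5/2}),$$

that is,

$$\frac J{\sqrt{\pi m}}=1+\frac1{24m}+\frac7{1920m^2}+O(m^{-3}).\tag{9}$$

Clearly $L_1\ge0$, and $L_0\ge0$ by Lemma 1. This proves the upper bound in (7).

For the lower bound, take $Z_i=\pm1$ for $i<m$, and let $Z_m$ have characteristic function $\varphi(t)=t^{-1}\sin t\,\cos(\sqrt{2/3}\,t)$. Since $\varphi^2(t)-\cos^2t=O(t^4)$, we get $L_0=O(m^{-3/2})$. Also

$$L_1\le\int_{\pi/2}^\infty t^{-4}\sin^2t\,\cos^{2m-2}t\,dt=O(m^{-3/2}),$$

and (7) follows. Expansion (8) follows from (9) and Lemma 2 below. ∎

**Lemma 2.** *Let $\Phi=\varphi^m$, with $\varphi$ ranging over the characteristic functions of symmetric laws with variance 1. Then*

$$\inf_\varphi(L_0+L_1)=\sqrt{\pi/m}\,\{M+O(m^{-2}\log^2m)\},$$

*where*

$$M=\sum_{j=1}^\infty\frac{\log(2m\pi^2j^2)+1}{2m(\pi j)^4}=\frac{\log(2\pi^2m)+1-2\zeta'(4)/\zeta(4)}{180m}.$$

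The proof is in the Appendix. The two-point law makes $L_0$ vanish, but its characteristic function has peaks at the multiples of $\pi$, and these make $L_1$ large. Lemma 1 gives the cost of lowering each peak. The optimal balance is achieved, to the stated order, by spreading a mass of order $m^{-1}\log m$ between the two points.

**Remark 1.** Among independent symmetric *unimodal* summands with given variances, uniform ones maximize the first absolute moment of the sum (Eskenazis et al., 2018, Section 3). For unimodal kernels the supremum is therefore $7/(5\sqrt2)\cong0.98995$ when $m=2$ and $c=1$. For $m$ equal bandwidths it is $\sqrt{3/\pi}\{1+1/(40m)+O(m^{-2})\}$. Corollary 1 and Theorem 4 show that general kernels do strictly better.

**Remark 2.** Attaching a random sign to a centred variable preserves its variance and replaces $\varphi$ by $\operatorname{Re}\varphi$. By (2) this cannot decrease $G(S)$. Hence $2\sqrt{m/3}\,\tilde e_m$ is the supremum of the Gini mean difference of a sum of $m$ i.i.d. variables with variance 1, symmetric or not. Thus (8) is an asymptotically sharp extension of Plackett's inequality to sums.

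## Appendix

*Proof of Lemma 1.* Let $w$ be the function with period 2 that equals $(1-x^2)^2$ on $[-1,1]$. Its Fourier series is

$$w(x)=48\sum_{j=1}^\infty\frac{1-(-1)^j\cos\pi jx}{(\pi j)^4}.\tag{A.1}$$

Since $w$ is even, bounded by 1 and equal to $(x-1)^2(3-x)^2$ on $[1,3]$, we have $w(x)\le\min\{1,(x^2-1)^2\}$ for all $x$.

Let $\omega(z)=3(\sin z-z\cos z)/z^3$. This is the characteristic function of the Epanechnikov law on $[-1,1]$, so $1-z^2/10\le\omega(z)\le1$. Fix $0<t\le\pi/2$. The second derivative of $y\mapsto\cos(t\sqrt y)$ is $t^4\omega(t\sqrt y)/12$. Taylor's formula at $y=1$ gives

$$\rho(x):=\cos tx-\cos t+\tfrac12(x^2-1)\,t\sin t=\frac{t^4}{24}\,\omega(z)(x^2-1)^2\tag{A.2}$$

for some $z$ between $t$ and $t|x|$. For $x^2\le2$ we have $\omega(z)\ge1-t^2/5$. For $x\ge1$,

$$\rho'(x)=t^2x\left(\frac{\sin t}t-\frac{\sin tx}{tx}\right)\ge0,$$

because $z^{-1}\sin z$ decreases on $(0,\pi]$, is at least $2/\pi$ at $z=t$, and is at most $1/\pi$ beyond $\pi$. Therefore, for all $x$,

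$$\rho(x)\ge\frac{t^4}{24}\left(1-\frac{t^2}5\right)\min\{1,(x^2-1)^2\}\ge\frac{t^4}{24}\left(1-\frac{t^2}5\right)w(x).$$

Now use $E\rho(Z)=\varphi(t)-\cos t$ and (A.1). ∎

*Proof of Theorem 3.* Put $\varepsilon=c-1/\sqrt3$. In (6), $d=3\sqrt3\,\varepsilon+O(\varepsilon^2)$ and the right side is $1-d^2/96+O(d^3)$. Thus $1-e(c)\le9\varepsilon^2/32+O(\varepsilon^3)$.

For the converse choose $S=Z_1+cZ_2$ with $KE(S)\ge e(c)-\varepsilon^3$. The compactness argument in the proof of Theorem 1 applies as $\varepsilon\to0$. The sum (5) equals $1/4$ only for $r=1$ and $b_1=2$. Hence $cZ_2$ tends in distribution to $U$.

Take the function with period 4 that equals $1-|x|$ on $[-2,2]$. Let $\Psi$ be its convolution with a smooth symmetric density on $[-\eta,\eta]$, where $0<\eta<1$ is fixed. Then $\Psi$ is even, is concave on $[-1,1]$, and satisfies $\Psi(x+2)=-\Psi(x)$. Its maximum is $\Psi(0)>0$. Define the even functions

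$$g(x)=E\Psi(x+cZ_2),\qquad g_0(x)=E\Psi(x+U).$$

Both vanish at 1, and $g_0'(x)=-\Psi(x-1)$.

The derivative of $g_0(x)-\frac12g_0'(1)(x^2-1)$ is $\Psi(0)x-\Psi(x-1)$. On $[0,1]$ this derivative is convex, vanishes at both ends and has slope $\Psi(0)$ at 1, so it is negative on $(0,1)$. For $x\ge1$ it is at least $\Psi(0)(x-1)$. Hence, for some $\kappa>0$,

$$g_0(x)-\tfrac12g_0'(1)(x^2-1)\ge\kappa(x-1)^2,\qquad x\ge0.$$

For $\delta=g-g_0$, Taylor's formula gives

$$\left|\delta(x)-\tfrac12\delta'(1)(x^2-1)\right|\le\tfrac12\left(\|\delta'\|_\infty+\|\delta''\|_\infty\right)(x-1)^2.$$

Both norms tend to 0, since $\Psi'$ and $\Psi''$ are bounded and Lipschitz. So $g(x)\ge\frac12g'(1)(x^2-1)$ for all $x$ once $\varepsilon$ is small. It follows that $E\Psi(S)=Eg(Z_1)\ge0$.

Using the coupling in (4), write $S=\ell U+Y$ with $E(UY)=0$. Then

$$\ell=\sqrt3\,\sigma KE(S)=2+\tfrac{\sqrt3}2\varepsilon+O(\varepsilon^2),\qquad EY^2=\sigma^2\{1-KE(S)^2\}=O(\varepsilon^2).$$

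Put $a=-E\{U\Psi'(2U)\}$ and $b=[E\{\Psi'(2U)+3aU\}^2]^{1/2}$. Since $E\Psi(2U)=0$, a Taylor expansion about $2U$ and the Cauchy–Schwarz inequality give

$$0\le E\Psi(S)\le-a(\ell-2)+b(EY^2)^{1/2}+O(\varepsilon^2).$$

As $\eta\to0$, $\Psi'(2U)\to-\operatorname{sgn}U$ in $L^2$, so $a\to1/2$ and $b\to1/2$. Letting first $\varepsilon\to0$ and then $\eta\to0$, we obtain $\liminf EY^2/\varepsilon^2\ge3/4$. Since $\sigma^2\to4/3$, this means that $\liminf\{1-KE(S)\}/\varepsilon^2\ge9/32$. ∎

*Proof of Lemma 2.* **Lower bound.** Let $m\ge2$. Lemma 1 and the convexity of $x^{2m}$ give $L_0\ge\alpha_m\sum_j\psi_j(\pi j)^{-4}$, where

$$\alpha_m=4m\int_0^{\pi/2}t^2(1-t^2/5)\cos^{2m-1}t\,dt=\sqrt{\pi/m}\,\{1+O(1/m)\}.$$

Next,

$$\tfrac12(-1)^j\{\varphi(\pi j+v)+\varphi(\pi j-v)\}=(-1)^jE\{\cos(\pi jZ)\cos(vZ)\}\ge1-\psi_j-v^2/2.$$

The function $(x,y)\mapsto x^{2m}/y^2$ is jointly convex for $y>0$, because $2m\ge3$. Pairing $v$ with $-v$ therefore gives

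$$\int_{-\pi/2}^{\pi/2}\frac{\varphi^{2m}(\pi j+v)}{(\pi j+v)^2}dv\ge\int_{-\pi/2}^{\pi/2}\frac{(1-\psi_j-v^2/2)_+^{2m}}{(\pi j)^2}dv=\beta_m\frac{(1-\psi_j)_+^r}{(\pi j)^2}.$$

Here $r=2m+1/2$, we have used $\sqrt2<\pi/2$, and

$$\beta_m=\int_{-\sqrt2}^{\sqrt2}(1-v^2/2)^{2m}dv=\sqrt{\pi/m}\,\{1+O(1/m)\}.$$

Summing over $j$,

$$L_0+L_1\ge\min(\alpha_m,\beta_m)\sum_{j=1}^\infty\frac{\psi_j+\pi^2j^2(1-\psi_j)_+^r}{(\pi j)^4}.\tag{A.3}$$

For $\lambda\ge\pi^2$, the convex function $\psi+\lambda(1-\psi)_+^r$ is smallest when $(1-\psi)^{r-1}=1/(\lambda r)$. Its minimum is

$$1-\left(1-\frac1r\right)(\lambda r)^{-1/(r-1)}=\frac{\log(2m\lambda)+1}{2m}+O\left(\frac{\log^2(m\lambda)}{m^2}\right).$$

The error is uniform in $\lambda$, since $|1-e^{-z}-z|\le z^2/2$ for $z\ge0$. Inserting this in (A.3) proves the lower bound.

**Upper bound.** Let $m$ be large. Put $a_0=\log(2\pi^2m^3)$, $a_j=2\{\log(m/j)\}_+$ for $j\ge1$, and $p=a_0/(2m)$. The sequence $(a_j)_{j\ge0}$ is eventually zero. It is convex, since $(a_j)_{j\ge1}$ is convex and $a_0-2a_1+a_2=\log(\pi^2m/2)>0$. Two summations by parts then express

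$$q(x)=\frac1{4m}\Big\{a_0+2\sum_{j\ge1}a_j\cos\pi j(x-1)\Big\},\qquad|x|\le1,$$

as a nonnegative combination of Fejér kernels. Thus $q$ is even and nonnegative, with integral $p$.

Let $Y$ have mass $(1-p)/2$ at each of $\pm1$ and density $q$ in between, and let $\chi$ be its characteristic function. Then

$$\mu_j:=1-(-1)^j\chi(\pi j)=\frac{a_0-a_j}{2m}=\frac{\log\{2m\pi^2\min(j,m)^2\}}{2m}.$$

Define

$$P_0=\sum_{j\ge1}\frac{\mu_j}{(\pi j)^4}=O(p),\qquad P_1=\sum_{j\ge1}\frac{e^{-2m\mu_j}}{(\pi j)^2}=O(1/m).$$

The terms of $P_0+P_1$ and $M$ coincide for $j\le m$, so $P_0+P_1=M+O(m^{-3})$. We take $Z=Y/s$, where $s^2=EY^2\in[1-p,1]$, so that $\varphi(t)=\chi(t/s)$.

By (A.1), $\Delta:=\operatorname{Var}(Z^2)\le s^{-4}E(Y^2-1)^2=48s^{-4}P_0$. By (A.2), $\varphi(t)\le\cos t+\Delta t^4/24$. On $[0,\pi/2]$ this is at most $e^{-t^2/2}$ when $\Delta\le3/4$, because $e^{-t^2/2}-\cos t\ge t^4(1-t^2/4)/12$. Since also $\varphi(t)\ge\cos t\ge0$ there, the mean value theorem gives

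$$L_0\le\frac{m\Delta}{12}\int_0^\infty t^2e^{-(m-1/2)t^2}dt\le\sqrt{\pi/m}\,P_0\{1+O(p)\}.\tag{A.4}$$

Since $s\le1$, we have $L_1\le s^{-1}\int_{\pi/2}^\infty\chi^{2m}(t)t^{-2}dt$. For $|v|\le\pi/2$ write

$$(-1)^j\chi(\pi j+v)=(1-p)\cos v+Q_j(v).$$

The term $Q_j$ comes from $q$, so it and its first two derivatives are bounded by $p$ in absolute value. Hence

$$-p\le(-1)^j\chi(\pi j+v)\le1-\mu_j+Q_j'(0)v-(1-2p)v^2/2+v^4/24,$$

and therefore

$$\chi^{2m}(\pi j+v)\le p^{2m}+\exp\{-2m\mu_j+2mQ_j'(0)v-m(1-2p)v^2+mv^4/12\}.$$

By the Cauchy–Schwarz inequality and $\cosh x\le e^{x^2/2}$, the even part of $v\mapsto e^{2mQ_j'(0)v}\{1+v/(\pi j)\}^{-2}$ is at most $\exp\{(a_0^2+C)v^2\}$, with $C$ an absolute constant. As $v^4/12\le v^2/4$ on this range,

$$\int_{-\pi/2}^{\pi/2}\exp\{-(m-a_0-a_0^2-C)v^2+mv^4/12\}\,dv=\sqrt{\pi/m}\,\{1+O(m^{-1}\log^2m)\}.$$

Summing over $j$, we obtain

$$L_1\le\sqrt{\pi/m}\,P_1\{1+O(m^{-1}\log^2m)\}+O(p^{2m}).\tag{A.5}$$

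Adding (A.4) and (A.5) completes the proof. ∎
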